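\documentclass[a4paper,oneside,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem*{theo}{Theorem}
\newtheorem*{prop}{Proposition}

\title{A Sharp Lower Bound on the Relative Entropy\\ with Respect to an Asymmetric Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider probability measures $\rho,\mu$ on $\R$, both different from $\delta_0$, where $\mu$ has a finite first moment. We measure the asymmetry of $\rho$ by an index $\gamma(\rho)$ built from its truncated moments. It is zero exactly for symmetric laws, and it is finite for all centered laws of finite variance. We show that, if $\gamma(\rho)\leq c<+\infty$, the relative entropy satisfies
\[H(\mu|\rho)\geq \zeta_c^2\;\frac{\left(\int_\R z\,d\mu(z)\right)^2}{2\int_\R z^2\,d\mu(z)}\,,\]
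where $\zeta_c$ is the positive zero of the parabolic cylinder function of order $1+1/(1+2c)$. This constant is optimal for every $c$, and $c=0$ gives the inequality of Cerf and Gorny. We also determine, for every $c$, the best nonlinear lower bound in terms of the same ratio of moments. If $\gamma(\rho)=+\infty$, no positive constant makes the inequality true for all $\mu$.
\end{abstract}

\section{Introduction}

For probability measures $\mu$ and $\rho$ on $\R$, the relative entropy $H(\mu|\rho)$ equals $\int\ln(d\mu/d\rho)\,d\mu$ when $\mu\ll\rho$, and $+\infty$ in the other case. If $\mu\neq\delta_0$ has a finite first moment, we set
\[r(\mu)=\frac{\left|\int_\R z\,d\mu(z)\right|}{\left(\int_\R z^2\,d\mu(z)\right)^{1/2}}\in[0,1]\,.\]
Cerf and Gorny~\cite{CG} proved that $H(\mu|\rho)\geq r(\mu)^2/2$ when $\rho$ is symmetric. We characterize here all the measures $\rho$ for which such a bound holds with some positive constant, and we compute the optimal bound at each level of asymmetry.

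Let $\tau(z)=\max(-1,\min(z,1))$. We define the asymmetry index of $\rho\neq\delta_0$ by
\[\gamma(\rho)=\sup_{x>0}\ \frac{\left|\int_\R\tau(z/x)\,d\rho(z)\right|}{\int_\R\tau(z/x)^2\,d\rho(z)}\in[0,+\infty]\,.\]
For $c\in[0,+\infty[$, we put
\[p=1+\frac1{1+2c}\in\,]1,2]\,,\]
and we write $\theta_a$ for the Pareto law given by $\theta_a(]-\infty,-y[)=(a/y)^p$, $y\geq a$. The optimal bound is expressed through the probability measure
\[\nu_c=\begin{cases}
\dfrac{1+c}{2}\,\delta_1+\dfrac{(1+c)(1-2c)}{2(1+2c)}\,\delta_{-1}+\dfrac{c}{1+2c}\,\theta_1&\text{if }c\leq 1/2\,,\\[3mm]
\dfrac{4c(1+c)}{(1+2c)^2}\,\delta_1+\dfrac1{(1+2c)^2}\,\theta_{2c}&\text{if }c>1/2\,,
\end{cases}\]
and the functions
\[\Lambda_c(\beta)=\sup_{t\geq0}\,\ln\int_\R e^{\beta tz-t^2z^2/2}\,d\nu_c(z)\,,\qquad
\Psi_c(r)=\sup_{\beta\geq0}\Big\{\frac{\beta^2r^2}{2}-\Lambda_c(\beta)\Big\}\,.\]
Finally, let $\zeta_0=1$ and, for $c>0$, let $\zeta_c$ be the unique positive zero of
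\[J(\beta)=\int_0^{+\infty}\big(e^{-\beta x-x^2/2}-1+\beta x\big)\,\frac{dx}{x^{p+1}}\,.\]
Since $J(\beta)=\Gamma(-p)e^{\beta^2/4}D_p(\beta)$, this is the positive zero of the parabolic cylinder function $D_p$.

\begin{theo}
Below, $\rho$ and $\mu$ denote probability measures on $\R$ different from $\delta_0$, the measure $\mu$ has a finite first moment, and $c\in[0,+\infty[$.

\smallskip
\noindent{\rm(i)} If $\gamma(\rho)\leq c$, then
\[H(\mu|\rho)\ \geq\ \Psi_c(r(\mu))\ \geq\ \zeta_c^2\,\frac{r(\mu)^2}{2}\,,\]
and the first and last terms are equal if and only if $\mu=\rho$. Moreover $\zeta_c\geq1/(1+2c)$, and $(1+2c)\zeta_c\to\sqrt{\pi/2}$ as $c\to+\infty$.

\smallskip
\noindent{\rm(ii)} Both bounds are optimal. For every $c$ and every $r\in[0,1]$,
\[\Psi_c(r)=\inf\big\{\,H(\mu|\rho):\gamma(\rho)\leq c,\ r(\mu)=r\,\big\}\,.\]
The measure $\nu_c$ has index $c$, and $H(\mu|\nu_c)\geq\beta^2r(\mu)^2/2$ fails for some $\mu$ as soon as $\beta>\zeta_c$.

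\smallskip
\noindent{\rm(iii)} Conversely, let $\rho$ and $\kappa>0$ be such that $H(\mu|\rho)\geq\kappa\,r(\mu)^2/2$ for all $\mu$. Then $\gamma(\rho)$ is finite and $2\gamma(\rho)(\gamma(\rho)-1)\leq1/\kappa$.
\end{theo}

Thus $\rho$ satisfies the inequality of Cerf and Gorny up to a positive constant if and only if $\gamma=\gamma(\rho)$ is finite. When $1<\gamma<+\infty$, the best constant for this particular $\rho$ lies between $\zeta_\gamma^2$ and $1/(2\gamma(\gamma-1))$, and these two numbers differ by a factor which tends to $4/\pi$ as $\gamma\to+\infty$.

The identity
\[x\int_\R\tau(z/x)\,d\rho(z)=\int_0^x\big(\rho(]y,+\infty[)-\rho(]-\infty,-y[)\big)\,dy\]
shows that $\gamma(\rho)=0$ exactly when $\rho$ is symmetric. If $\rho$ is centered with finite variance $\sigma^2>0$, the numerator in the definition of $\gamma(\rho)$ is at most $\min(1,\sigma^2/x^2)$ and the denominator is at least $\min(1,1/x^2)\int\tau^2\,d\rho$, so $\gamma(\rho)$ is finite. The theorem itself puts no moment condition on $\rho$.

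In the symmetric case the optimal bound was already known. We shall see that
\begin{equation}\label{phi}
\Psi_0(r)=\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r)\,.
\end{equation}
For symmetric $\rho$, the entropy $H(\mu|\rho)$ dominates the Jensen--Shannon divergence between $\mu$ and its reflection, so the bound $\Psi_0$ follows from theorem~2 of Nishiyama~\cite{N}. The new content of the theorem is the whole range $c>0$ and the converse~(iii). Without symmetry, Nishiyama and Sason~\cite{NS} found the best lower bound given the means and variances of both measures. Their bound needs $\rho$ to have a finite variance, and it depends on this variance.

Related ideas come from the study of self-normalized sums. Bercu and Touati (lemma~3.1 of~\cite{BT}) proved that $\int e^{tz-t^2z^2/2}\,d\rho\leq1$ for $t\geq0$ when $\rho$ is centered and all the integrals $\int\tau(z/x)\,d\rho$ are nonpositive. The proposition below contains this as the case $c=0$, $\beta=1$, and its proof extends their integration by parts against truncated means. Comparisons of truncated moments also govern the tightness of self-normalized sums~\cite{Gr}, which implies subgaussian bounds~\cite{GGM}. Equations of the same type as $J(\beta)=0$ define Shao's moderate deviation constants for laws attracted to a stable law~\cite{S}.

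The next section contains the proof. As in~\cite{CG}, the variational inequality for the entropy reduces the question to an upper bound on the integral of a Gaussian function. To get this bound without symmetry, we majorize the Gaussian function by an explicit mixture of truncated parabolas, chosen so that nothing is lost for~$\nu_c$.

\section{Proof of the theorem}

Let $\gamma(\rho)\leq c$. If $r(\mu)=0$, the bounds in~(i) and their equality case only say that $H(\mu|\rho)$ is nonnegative and vanishes exactly for $\mu=\rho$. Suppose that $r(\mu)>0$, so that the first two moments $m_1,m_2$ of $\mu$ are finite. After reflecting both measures if necessary, we have $m_1>0$. For $\beta\geq0$, we write
\[f_\beta(z)=\exp(\beta z-z^2/2)\,.\]
We use the classical inequality $H(\mu|\rho)\geq\int\Phi\,d\mu-\ln\int e^\Phi d\rho$, valid for $\mu$-integrable $\Phi$. With $\Phi(z)=\ln f_\beta(tz)$ and $t=\beta m_1/m_2$, it becomes
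\begin{equation}\label{var}
H(\mu|\rho)\geq\frac{\beta^2r(\mu)^2}{2}-\ln\int_\R f_\beta(tz)\,d\rho(z)\,.
\end{equation}
The last integral is controlled by the following proposition, which needs only one side of the condition $\gamma(\rho)\leq c$.

\begin{prop}
Let $c\in[0,+\infty[$ and let $\rho$ be a probability measure such that
\begin{equation}\label{hyp}
\forall x>0\qquad\int_\R\tau(z/x)\,d\rho(z)\leq c\int_\R\tau(z/x)^2\,d\rho(z)\,.
\end{equation}
Then
\[\forall\beta\geq0\quad\forall t\geq0\qquad\ln\int_\R f_\beta(tz)\,d\rho(z)\leq\Lambda_c(\beta)\,.\]
We have $\Lambda_c(\beta)=0$ for $\beta\leq\zeta_c$ and $\Lambda_c(\beta)>0$ for $\beta>\zeta_c$. If $c>0$, $t>0$ and $\rho(]0,+\infty[)>0$, the inequality is strict for $\beta=\zeta_c$.
\end{prop}

\noindent{\bf Proof.} Condition~\eqref{hyp} is invariant under positive dilations, so it is enough to take $t=1$. We write
\[f=f_\beta\,,\qquad h(t)=\int_\R f(tz)\,d\nu_c(z)\,,\qquad L=\sup_{t\geq0}h(t)=e^{\Lambda_c(\beta)}\geq1\,.\]
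Until the last step we assume that $c>0$. Then $1<p<2$ and $2c(p-1)=2-p$.

\medskip
\noindent{\it Step 1: the measure $\nu_c$ and the admissible functions.} Let $a_0=\max(1,2c)$, $\alpha=\nu_c(\{1\})$ and $N(y)=\nu_c(]-\infty,-y[)$. In both cases of its definition, $\nu_c$ is centered, it is carried by $\{1\}\,\cup\,]-\infty,-a_0]$, and
\[\alpha+a_0^2(1-\alpha)=\frac{2a_0^2N(a_0)}{2-p}\,.\]
For $x\geq a_0$, it follows that
\begin{align*}
\int_\R\tau(z/x)\,d\nu_c(z)&=\frac1x\int_x^{+\infty}N(y)\,dy=\frac{N(x)}{p-1}\,,\\
\int_\R\tau(z/x)^2\,d\nu_c(z)&=\frac1{x^2}\Big(\alpha+a_0^2(1-\alpha)+\int_{a_0}^x2yN(y)\,dy\Big)=\frac{2N(x)}{2-p}\,,
\end{align*}
so that \eqref{hyp} is an equality. For $x<a_0$, with $s=\min(1,1/x)\geq1/a_0$, we have $\int\tau(z/x)\,d\nu_c=\alpha s-(1-\alpha)\geq0$ and
\[\int_\R(\tau-c\tau^2)(z/x)\,d\nu_c(z)=\alpha(s-cs^2)-(1-\alpha)(1+c)\,.\]
If $c\leq1/2$, then $s=1$ and this vanishes. If $c>1/2$, it is at most $\alpha/(4c)-(1-\alpha)(1+c)=0$. Therefore $\gamma(\nu_c)=c$.

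We now set
\[V(s)=1+c+s-cs^2\,,\qquad U_x(z)=V(\tau(z/x))\quad(x>0)\,,\qquad U_0=\lim_{x\downarrow0}U_x\,.\]
These functions $U_x$ are uniformly bounded. Each one equals $0$ on $]-\infty,-x[$, $1+c$ at the origin and $2$ on $]x,+\infty[$. We call $G$ \emph{admissible} if $G=\int U_x\,d\sigma(x)$ for a finite positive measure $\sigma$ on $[0,+\infty[$. By~\eqref{hyp} and Fubini's theorem, such a function satisfies
\begin{equation}\label{adm}
\int_\R G\,d\rho\leq G(0)\,.
\end{equation}
The cases of equality found above give, for $t>0$,
\begin{equation}\label{sat}
\int_\R G(tz)\,d\nu_c(z)=G(0)\quad\text{if $c\leq1/2$, or if $\sigma([0,2ct[)=0$.}
\end{equation}
For each $\beta\geq\zeta_c$, we shall construct an admissible $G\geq f$ with $G(0)=L$.

\medskip
\noindent{\it Step 2: the number $\zeta_c$.} The function $J$ is continuous and strictly increasing on $[0,+\infty[$, negative at $0$, and it tends to $+\infty$. So $\zeta=\zeta_c$ is well defined. Integrations by parts, in which all the boundary terms vanish because $1<p<2$, give
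\begin{equation}\label{ipp}
p(p-1)J(\beta)=\int_0^{+\infty}x^{1-p}f''(-x)\,dx=\frac1{2-p}\int_0^{+\infty}x^{2-p}f'''(-x)\,dx\,.
\end{equation}
Let $X$ have a density proportional to $x^{1-p}f_\zeta(-x)$ on $]0,+\infty[$. Since $f''(-x)=((\beta+x)^2-1)f(-x)$, formula~\eqref{ipp} yields $\E[(\zeta+X)^2]=1$. One more integration by parts yields $\E[X(\zeta+X)]=2-p$. By subtraction,
\[\zeta\,\E[\zeta+X]=p-1\,.\]
As $\zeta\leq\E[\zeta+X]\leq1$, we get
\begin{equation}\label{zeta}
\frac1{1+2c}=p-1\leq\zeta\leq\sqrt{p-1}<1\,.
\end{equation}
When $c\to+\infty$, we have $p\to1$ and $\zeta\to0$, so $\E[X]\to\sqrt{2/\pi}$ by dominated convergence, and $(1+2c)\zeta\to\sqrt{\pi/2}$.

Since $\nu_c$ is centered, $h(t)-1=\int(f(tz)-1-\beta tz)\,d\nu_c(z)$. The atoms contribute $O(t^2)$, and a change of variable in the Pareto part gives
\[\lim_{t\downarrow0}\,t^{-p}(h(t)-1)=p\,a_0^p\,N(a_0)\,J(\beta)\,.\]
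Hence $L>1$ whenever $\beta>\zeta$.

\medskip
\noindent{\it Step 3: representation of $f$ on the negative half-line.} Let $\beta\geq\zeta$ and
\[k(y)=(p-1)\,y^{p-2}\int_y^{+\infty}x^{2-p}f'''(-x)\,dx\qquad(y>0)\,.\]
The integral is nonnegative at $y=0$ by~\eqref{ipp}. On $]0,+\infty[$, the function
\[f'''(-x)=(\beta+x)\big((\beta+x)^2-3\big)f(-x)\]
is either positive, or first negative and then positive. Therefore $k>0$. Moreover $k$ is integrable near $0$ and decays faster than any power at infinity. For $a\geq0$ and $y>0$, we define
\[G_a(z)=\int_a^{+\infty}U_x(z)\,xk(x)\,dx\,,\qquad\ell_y(z)=\int_y^{+\infty}\Big(1-\frac{2cz}x\Big)k(x)\,dx\,.\]
The function $G_a$ is admissible and continuous, it tends to $0$ at $-\infty$, and $G_a'(z)=\ell_{\max(a,|z|)}(z)$ when $\max(a,|z|)>0$. By Fubini's theorem and Taylor's formula,
\begin{align*}
\ell_y(-y)&=\int_y^{+\infty}u^{2-p}f'''(-u)\int_y^u\big((p-1)x^{p-2}+(2-p)yx^{p-3}\big)\,dx\,du\\
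&=\int_y^{+\infty}(u-y)f'''(-u)\,du=f'(-y)\,.
\end{align*}
Consequently
\begin{equation}\label{rep}
G_a=f\quad\text{on }]-\infty,-a]\,.
\end{equation}

On the positive half-line we shall use the following implication:
\begin{equation}\label{tail}
\ell_a(\beta)\geq0\quad\Longrightarrow\quad\forall y\geq\max(a,\beta)\quad G_a'(y)\geq f'(y)\,.
\end{equation}
It holds for $a>0$, and also for $a=0$ when $k(x)/x$ is integrable, so that $\ell_0$ is defined. Indeed, $\ell_y$ is affine and decreasing. Its zero is the mean of $x/(2c)$ for the weight $k(x)/x$ on $]y,+\infty[$, which increases with $y$. So $\ell_y(\beta)\geq0$ for $y\geq a$. The affine function $z\mapsto\ell_y(z)-(\beta-z)f(-y)$ vanishes at $-y$ and is nonnegative at $\beta$, hence also at $y\geq\beta$. As $f(-y)\leq f(y)$, we obtain
\[G_a'(y)=\ell_y(y)\geq(\beta-y)f(-y)\geq(\beta-y)f(y)=f'(y)\,.\]

\medskip
\noindent{\it Step 4: the case $\beta\leq\zeta$.} Take first $\beta=\zeta$. By~\eqref{ipp}, the integral in the definition of $k$ vanishes at $y=0$, so $k(y)=O(y)$ near $0$. Thus
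\[q(z)=\int_0^{+\infty}V(z/x)\,xk(x)\,dx\]
is a well defined quadratic polynomial, and $q'=\ell_0$. For $y>0$ we have
\begin{equation}\label{rem}
(G_0-q)(\pm y)=\int_0^y\Big(\frac yx-1\Big)\Big(c\Big(\frac yx+1\Big)\mp1\Big)\,xk(x)\,dx\,.
\end{equation}
This is $O(y^3)$, so by~\eqref{rep} $q$ is the Taylor polynomial of $f$ at $0$:
\[q(z)=1+\beta z-(1-\beta^2)z^2/2\,.\]
In particular $\ell_0(\beta)=\beta^3>0$. From \eqref{rep} and~\eqref{rem} we also get
\begin{equation}\label{cmp}
(1+2c)(G_0-q)(y)+(1-2c)(f-q)(-y)=2c\int_0^y\Big(\frac yx-1\Big)^2xk(x)\,dx>0\,.
\end{equation}
Let $0<y\leq\beta$. The same combination, with $f$ in place of $G_0$, equals
\begin{equation}\label{cmp2}
2\Big(e^{-y^2/2}\cosh(\beta y)-1+\frac{(1-\beta^2)y^2}2\Big)+4c\Big(e^{-y^2/2}\sinh(\beta y)-\beta y\Big)\,.
\end{equation}
By~\eqref{zeta}, $(1-\beta^2)^2\leq1-(1+2c)^{-2}\leq4c$. Since $\cosh u\leq e^{u^2/2}$ and $e^{-u}\leq1-u+u^2/2$ for $u\geq0$, the first term of~\eqref{cmp2} is at most $(1-\beta^2)^2y^4/4\leq cy^4$. Since $\sinh u\leq ue^{u^2/6}$ for $u\geq0$, and $y\leq\beta<1$, we have
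\[e^{-y^2/2}\sinh(\beta y)\leq\beta y\,e^{-y^2/3}\leq\beta y\,(1-y^2/4)\leq\beta y-y^4/4\,,\]
so the second term is at most $-cy^4$. Hence \eqref{cmp2} is nonpositive, and a comparison with~\eqref{cmp} shows that $G_0>f$ on $]0,\beta]$. By~\eqref{tail}, this extends to $]0,+\infty[$.

Now \eqref{adm} and~\eqref{rep} give $\int f_\zeta\,d\rho\leq G_0(0)=1$, with strict inequality if $\rho$ charges $]0,+\infty[$. Since $\int f_\beta\,d\rho$ is convex in $\beta$ and $f_0\leq1$, the bound $\int f_\beta\,d\rho\leq1$ holds for all $\beta\in[0,\zeta]$. Applied to the dilations of $\nu_c$, it shows that $\Lambda_c=0$ on $[0,\zeta]$.

\medskip
\noindent{\it Step 5: the case $\beta>\zeta$, $c\leq1/2$.} The function
\[G=G_0+\frac{L-1}{1+c}\,U_0\]
is admissible, it equals $f$ on $]-\infty,0[$, and $G(0)=L\geq f(0)$. For $t>0$, formula~\eqref{sat} gives
\[\alpha\,\big(G(t)-f(t)\big)=\int_\R(G-f)(tz)\,d\nu_c(z)=L-h(t)\geq0\,.\]
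So $G\geq f$ on $\R$, and $\int f\,d\rho\leq L$ by~\eqref{adm}.

\medskip
\noindent{\it Step 6: the case $\beta>\zeta$, $c>1/2$.} The function $h$ is continuous, $h(0)=1<L$, and $h$ tends to $0$ at infinity. So there is $b>0$ with $h(b)=L$. We set $a=2cb>b$. The functions $f$ and $G_a$ are of class $C^1$, and $zf'(z)$ and $zG_a'(z)$ are bounded, so we may differentiate $h(t)$ and $\int G_a(tz)\,d\nu_c(z)$ under the integral sign for $t>0$. Both derivatives vanish at $b$: the first function is maximal there, and the second is constant on $]0,b]$ by~\eqref{sat}. By~\eqref{rep}, the negative half-line contributes the same amount to both. Therefore
\[f'(b)=\ell_a(b)=\int_a^{+\infty}\Big(1-\frac ax\Big)k(x)\,dx>0\,,\]
and in particular $b<\beta$.

We need an elementary remark. If $\ell$ is affine with a negative slope, then $\ell-f'$ is strictly decreasing on $]-\infty,\beta-1]$, where $f''\geq0$, and strictly convex on $[\beta-1,\beta]$, because $f'''<0$ on $[\beta-1,\beta[$. Hence, if $\ell-f'$ has two zeros in $]-\infty,\beta[$, it is negative between them and positive at all the other points of $]-\infty,\beta]$.

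The function $\ell_a-f'$ vanishes at $-a$ and $b$. The remark gives $\ell_a(\beta)>f'(\beta)=0$ and
\[G_a(b)-f(b)=\int_{-a}^b\big(\ell_a(z)-f'(z)\big)\,dz<0\,.\]
Since $U_a(b)>0$, there is $w>0$ such that the admissible function
\[G=G_a+wU_a\]
satisfies $G(b)=f(b)$. We also have $G'(b)=f'(b)$, because $V'(1/(2c))=0$. As $G=f$ on $\{b\}\,\cup\,]-\infty,-a]$, formula~\eqref{sat} gives $G(0)=h(b)=L$.

It remains to see that $G\geq f$ on $[-a,+\infty[$. Let $q$ now be the concave quadratic polynomial obtained by replacing each $U_x(z)$ by $V(z/x)$ in the definition of $G$. Then $G=q$ on $[-a,a]$. Since $c>1/2$, the function $V$ decreases on $[1,+\infty[$, so $G\geq q$ on $[-a,+\infty[$. The difference $q-f$ vanishes at $-a$ and $b$. Its derivative vanishes at $b$ and, by Rolle's theorem, at a point of $]-a,b[$. By the remark, the successive signs of $q'-f'$ on $[-a,\beta]$ are $+,-,+$. Thus $q\geq f$ on $[-a,\beta]$, and $q'(\beta)>0$. For $\beta\leq z\leq2\beta+a$, we deduce that
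\[q(z)=q(2\beta-z)+2q'(\beta)(z-\beta)\geq f(2\beta-z)=f(z)\,.\]
So $G\geq f$ on $]-\infty,2\beta+a]$. Beyond this interval, $G'=G_a'\geq f'$ by~\eqref{tail}. Hence $G\geq f$ on $\R$, and $\int f\,d\rho\leq L$ by~\eqref{adm}.

\medskip
\noindent{\it Step 7: the case $c=0$.} Here \eqref{hyp} also holds for every positive $c$. When $c\downarrow0$, $\nu_c$ tends to $\nu_0=(\delta_{-1}+\delta_1)/2$ in total variation. As $f$ is bounded, $\Lambda_c(\beta)$ tends to $\Lambda_0(\beta)$, and the inequality passes to the limit. Finally
\[\Lambda_0(\beta)=\sup_{t\geq0}\big\{\ln\cosh(\beta t)-t^2/2\big\}\]
vanishes if and only if $\beta\leq1$.\qed

\medskip
We return to the theorem. The proposition and~\eqref{var} give $H(\mu|\rho)\geq\Psi_c(r(\mu))$, and the choice $\beta=\zeta_c$ gives $\Psi_c(r)\geq\zeta_c^2r^2/2$.

We compute two special values. Since $\Lambda_c(\beta)\leq\ln(\alpha e^{\beta^2/2}+1)$, where $\alpha=\nu_c(\{1\})$, letting $\beta\to+\infty$ gives $\Psi_c(1)\geq-\ln\alpha=H(\delta_1|\nu_c)$. Together with the bound just proved, this yields
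\begin{equation}\label{one}
\Psi_c(1)=H(\delta_1|\nu_c)=-\ln\alpha\,.
\end{equation}
Next, let $r=\tanh v$ with $v>0$, and let $\beta^2=v/r$. As $(\tanh x)/x$ decreases on $]0,+\infty[$, the supremum defining $\Lambda_0(\beta)$ is attained at $t=v/\beta$. Hence $\Psi_0(r)\geq rv-\ln\cosh v$, which is the right-hand side of~\eqref{phi}. It is also the entropy, with respect to $\nu_0$, of the law on $\{-1,1\}$ with mean $r$. This proves~\eqref{phi}.

Suppose that $r(\mu)>0$, $m_1>0$ and $H(\mu|\rho)<+\infty$. Then $\rho$ charges $]0,+\infty[$. So $H(\mu|\rho)>\zeta_c^2r(\mu)^2/2$, by the strict case of the proposition if $c>0$, and by~\eqref{phi} if $c=0$. In particular $\mu\neq\rho$. With the estimates on $\zeta_c$ from step~2, this establishes~(i).

\medskip
We turn to~(ii). For $\beta\geq0$ and $t>0$, let $\mu_t$ be the law with density $f_\beta(tz)/h(t)$ with respect to $\nu_c$. Then
\begin{equation}\label{tilt}
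\ln h(t)=\int_\R\Big(\beta tz-\frac{t^2z^2}2\Big)d\mu_t(z)-H(\mu_t|\nu_c)\leq\frac{\beta^2r(\mu_t)^2}2-H(\mu_t|\nu_c)\,.
\end{equation}
If $\beta>\zeta_c$, the left-hand side is positive for some $t$. This proves that $\zeta_c$ is optimal for $\nu_c$. Now let
\[K(u)=\inf\big\{\,H(\mu|\rho):\gamma(\rho)\leq c,\ r(\mu)^2=u\,\big\}\qquad(0\leq u\leq1)\,.\]
Part~(i) and the laws on $\{-1,1\}$ show that $\Psi_c(\sqrt u)\leq K(u)\leq\Psi_0(\sqrt u)$. The first inequality is an equality for $u=0$, and for $u=1$ by~\eqref{one}.

The function $K$ is convex on $]0,1]$. Indeed, if $r(\mu)^2=u>0$, we can apply the map $z\mapsto m_1z/m_2$ to both measures. This changes neither the entropy nor the index, and it makes the first two moments of $\mu$ equal to $u$. These moment constraints are linear, the condition $\gamma(\rho)\leq c$ is stable under mixtures, and $H$ is jointly convex, whence the claim.

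Fix $u\in\,]0,1[$ and a supporting line of $K$ at $u$. Since $K\geq0$ and $K(0+)=K(0)=0$, this line stays below $K$ on $[0,1]$, and its slope can be written $\beta^2/2$ with $\beta\geq0$. By~\eqref{tilt}, and by continuity at $t=0$, we get $\ln h(t)\leq\beta^2u/2-K(u)$ for all $t\geq0$. Thus
\[K(u)\leq\beta^2u/2-\Lambda_c(\beta)\leq\Psi_c(\sqrt u)\,,\]
and (ii) is proved.

\medskip
For~(iii), we fix $x>0$ and we set
\[A=\rho(\{|z|>x\})\,,\qquad B=\int_{|z|\leq x}\frac{z^2}{x^2}\,d\rho(z)\,,\qquad M=\int_{|z|\leq x}\frac zx\,d\rho(z)\,.\]
If $B>0$, we take for $\mu$ the law $\rho$ conditioned on $[-x,x]$. The hypothesis gives
\[\frac{\kappa M^2}{2B(1-A)}\leq-\ln(1-A)\leq\frac A{1-A}\,.\]
So $\kappa M^2\leq2AB$, which is also true when $B=0$. Let $g>1$ be the solution of $2g(g-1)=1/\kappa$. Then $|M|\leq2\sqrt{g(g-1)AB}\leq(g-1)A+gB$, and
\[\Big|\int_\R\tau(z/x)\,d\rho(z)\Big|\leq A+|M|\leq g\,(A+B)=g\int_\R\tau(z/x)^2\,d\rho(z)\,.\]
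Hence $\gamma(\rho)\leq g$, which gives~(iii) and completes the proof of the theorem.

\end{document}
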